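# Planning with World Models in Pieces: Almost-Linear Communication Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

A specialist knows only a piece of the world's dynamics, and a long plan may cross pieces known to different specialists. How much must they tell one another to plan as well as one agent that knows every piece? We study finite discounted Markov decision processes whose state–action pairs are divided among $k$ agents, with pieces that meet at $n$ shared states. For two agents and effective horizon $H$, standard methods use about $nH$ or $n^2$ bits.

We prove that a randomized broadcast protocol finds and certifies an $\varepsilon$-optimal joint policy with $(k+B)(nB)^{1+o(1)}$ bits, where $B=\log_2(4nH/\varepsilon)$. The bound is independent of the number of actions and the sizes of the pieces. It needs no sparsity, mixing or coverage assumption, and it is optimal up to $n^{o(1)}$ when $k$ and $B$ are $n^{o(1)}$. In contrast, an agent that must summarize its piece in one opening message can need $2^{\Omega(n)}$ bits. The result concerns communication only: local computation is unrestricted, and the protocol is obtained through the minimax theorem.

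## 1. Introduction

An agent that is competent on enough long-horizon goals contains a model of its environment (Richens et al., 2025). Lu et al. (2026) argue that in a large world such knowledge comes in pieces, and they certify it one transition at a time. They close by asking for protocols through which agents with complementary pieces could pool their knowledge for compositional planning.

Pooling by exchanging models is expensive. A dense piece on $n$ states has about $n^2$ parameters per action. Pooling by exchanging values is also expensive when plans are long, since value iteration sends $n$ numbers in each of about $H$ rounds. Cutting-plane methods need only about $n$ rounds, but each round sends a whole next-state distribution. Thus, once $H\ge n$, all three approaches cost at least about $n^2$ bits. This leads to our question:

*Can specialists plan optimally together, over long horizons, while exchanging little more than a single value function?*

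### 1.1 Contributions

The answer is yes, if local computation is unrestricted.

*Pieces cannot be summarized in advance.* An agent that speaks only once, before hearing from its partner, can need exponentially many bits in $n$ (Proposition 3.1).

*Almost-linear pooling.* With interaction and shared randomness, $(k+B)(nB)^{1+o(1)}$ bits suffice in every finite discounted environment (Theorem 3.2). The horizon enters only through $B$. We know of no earlier bound for general Markov decision processes that is both subquadratic in $n$ and subpolynomial in $H$. The result extends to temporal goals tracked by finite automata (Corollary 3.3).

*A nearly matching limit.* Every protocol needs $\Omega(n)$ bits (Proposition 3.4). So the exponent of $n$ is exactly one when $k$ and $B$ are $n^{o(1)}$.

Related work and the sources of our techniques are discussed in Appendix A.

## 2. Problem Formulation

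We write $e_s$ for a coordinate vector and $t_+=\max(t,0)$. The letter $n$ counts shared states, not goal depth.

### 2.1 Environment

The environment is a finite Markov decision process with rewards in $[0,1]$ and discount $\gamma=1-1/H$, where $H\ge2$.

**Assumption 2.1.** The states consist of a public set $S$ of $n$ *shared states* and disjoint private regions $S_1,\dots,S_k$. Each state–action pair is owned by one agent, who knows its reward and transition probabilities. Agent $i$ owns all pairs at states of $S_i$, and all its pairs lead into $S\cup S_i$.

The private regions may be empty. In that case all states are shared and the pairs are divided arbitrarily. They may also be huge, with $S$ consisting of the bottlenecks between them.

### 2.2 Pieces as Rows

An *option* of agent $i$ takes one of its actions at some $s\in S$, then follows a deterministic stationary policy in $S_i$ until the next visit to $S$ (Sutton et al., 1999). It defines a *row* $(s,r,p)$. Here $r\in[0,H]$ is its expected discounted reward, and $p\in\mathbb R_{\ge0}^S$ is its discounted exit distribution, with $\sum_xp(x)\le\gamma$.

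An optimal stationary policy is composed of such options. Hence the optimal value on $S$ is the unique solution of
$$
V^*(s)=\max_{\text{rows }(s,r,p)}\ (r+p\cdot V^*).
$$
A vector $V\in\mathbb R^S$ *violates* a row if $V(s)<r+p\cdot V$. It is *feasible* if it violates no row. By monotonicity of the Bellman operator, every feasible $V$ satisfies $V\ge V^*$.

### 2.3 Protocols

The agents share random bits and communicate by broadcast. The cost is the total number of bits broadcast. At the end, each agent privately selects some of its rows.

**Definition 2.2.** The selection is an *$\varepsilon$-optimal joint policy* if it contains exactly one row for each shared state, and following the corresponding options has value at least $V^*(s)-\varepsilon$ from every $s\in S$.

## 3. Main Results

We first rule out the simplest form of pooling, in which a specialist publishes a summary of its piece.

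**Proposition 3.1 (Pieces cannot be summarized).** Let $k=H=2$. Suppose agent 1 sends one opening message and never speaks again, while agent 2 may reply at any length. Suppose they find an $\varepsilon$-optimal joint policy with probability at least $3/4$ on every instance. Then the opening message needs, in the worst case:

1. $2^{\Omega(n)}$ bits for $\varepsilon=1/40$, if the number of actions is unrestricted;
2. $\Omega(n^2)$ bits for $\varepsilon=1/(10n)$, even with at most two actions per state.

The proof is in Appendix C. Interaction removes this obstacle.

**Theorem 3.2 (Almost-linear pooling).** Let Assumption 2.1 hold, let $\varepsilon\in(0,1]$, and put $B=\log_2(4nH/\varepsilon)$. There is a protocol with shared randomness and unrestricted local computation that broadcasts at most
$$
(k+B)\cdot nB\cdot\exp\Big(O\big(\sqrt{\log(nB)\log\log(nB)}\big)\Big)
$$
bits. On every instance it outputs an $\varepsilon$-optimal joint policy with probability at least $3/4$, and otherwise reports failure.

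The proof is in Appendix D. By the minimax theorem, it suffices to succeed on average under an arbitrary known prior over instances. Algorithm 1 does this.

> **Algorithm 1: Pooling under a known prior**
>
> Repeat for $(nB)^{1+o(1)}$ rounds:
>
> 1. **Belief.** All agents compute the same posterior for a point near $V^*$ and trim its outliers. Let $m$ be its mean.
> 2. **Query.** They compute the shifted point $V=m+\lambda\chi$, with $\chi$ from Lemma D.3.
> 3. **Check.** Each agent says whether $V$ violates one of its rows. The first that does takes its first violated row as the cut. If none does, $V$ is recorded as feasible and the cut asks for a smaller average value.
> 4. **Witness.** The agent holding the cut broadcasts a sparse direction along which knowing the cut would change the posterior (Lemma D.5).
>
> Take the recorded $V$ with the smallest average. If every shared state has a nearly tight row at $V$, select those rows. Otherwise report failure.

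Two facts drive the proof. The first uses the nonnegativity of transition probabilities. In any norm, a suitable shift $\chi$ makes every row an average of sparse vectors whose size is controlled by the row's own norm and the depth of its cut. Therefore a dense cut always has a short witness: a sparse direction in which the posterior mean moves, or its spread grows, or its spread collapses.

The second fact concerns arbitrary posteriors in $\mathbb R^n$ with bounded support and density. In expectation, these three events can occur only almost linearly many times, even if the posterior has heavy tails. The query points depend only on public information, so they are never transmitted.

**Corollary 3.3 (Temporal goals).** Let Assumption 2.1 hold, and suppose an episode ends with probability $1/H$ after each step. Let a commonly known goal be achieved when a deterministic $Q$-state automaton, reading the trajectory, first accepts. With the cost in Theorem 3.2 for $nQ$ shared states, the agents find, with probability at least $3/4$, a policy whose success probability is within $\varepsilon$ of optimal from every shared state.

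The composite goals of Lu et al. (2026) are tracked by finite automata, and a sequential goal of depth $d$ has $Q=O(d)$. If the optimal success probability is at least $p_0$, taking $\varepsilon=\delta p_0$ gives failure rate $\delta$ in their sense.

**Properties of the protocol.** The output is certified. Feasibility of $V$ bounds every policy from above, and the nearly tight rows bound the selected policy from below. Each agent checks only its own piece. The certificate is relative to the pieces the agents hold, and it does not test those pieces against the real environment.

**Proposition 3.4 (Linear lower bound).** For $k=H=2$ and $\varepsilon=1/5$, every protocol that finds an $\varepsilon$-optimal joint policy with probability at least $3/4$ uses $\Omega(n)$ bits on some instance.

Both statements are proved in Appendix E.

**Interpreting upper and lower bounds.** Suppose there are between $2$ and $n^{o(1)}$ agents, $\varepsilon\le1/5$, and $H/\varepsilon\le\exp(n^{o(1)})$. Over this range, the worst-case cost of pooling is $n^{1+o(1)}$. Up to a factor $n^{o(1)}$, this is the cost of announcing $V^*$ if someone already knew it.

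## 4. Conclusion and Discussion

**How much of a world model a plan needs.** A summary that must serve every possible partner can be very large. For one planning problem, almost linearly many bits about the pieces suffice, however long the horizon within the range above. The agents can find those bits even though none of them knows in advance which transitions matter.

**Limitations.** The bound is asymptotic and its constants are large. The protocol uses many rounds, assumes honest agents, and is not computationally efficient. We report no experiments.

**Future directions.** The main open question is whether the same communication can be achieved in polynomial time. It is also open whether the factor $n^{o(1)}$ can be made polylogarithmic.

## Appendix A. Related Work

**World models of general agents.** Richens et al. (2025), Cifuentes (2026), Nayebi (2026) and Lu et al. (2026) study what one agent's behavior reveals about the dynamics. We take the pieces as given and study the cost of combining them.

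**Distributed planning.** Dean and Lin (1995) and Guestrin and Gordon (2002) plan by exchanging messages between subproblems. Our reduction to shared states is of this familiar kind.

**Communication in optimization.** Cutting-plane protocols go back to Tsitsiklis and Luo (1987). The bounds for general linear programs of Vempala et al. (2020) and Ghadiri et al. (2024) are at least quadratic in the dimension. The closest result is that of Blikstad et al. (2022), who obtain near-linear protocols for bipartite matching and related graph problems. Their cuts are single edges and are cheap to send. Ours are dense.

**Compressing dynamics.** Cohen et al. (2017) and Ahmadinejad et al. (2023) sparsify one Markov chain, whereas here the relevant policy is unknown. Grimm et al. (2020) and Rakhsha et al. (2024) match a model to the environment on selected functions. Lemma D.2 supplies such functions.

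**Techniques.** Lemma D.1 uses transport potentials, as in Aurenhammer et al. (1998). Its role resembles that of the weight lemma of Braverman et al. (2014). We also use:

- subsampling at all rates (Indyk and Woodruff, 2005);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- Maurey's sampling argument (Pisier, 1981);
- outlier removal (Dunagan and Vempala, 2004);
- log-concave projection (Dümbgen et al., 2011);
- Bayesian analysis followed by minimax, as in Bubeck and Eldan (2016).

## Appendix B. Ways of Pooling Pieces

Here $\tilde O$ hides polynomial factors in $B$.

| Method | What is sent | Bits |
|---|---|---|
| Share the models | every row | $\tilde O(n\cdot\#\text{rows})$ |
| Value iteration | value functions | $\tilde O(knH)$ |
| Cutting planes | violated rows | $\tilde O(kn+n^2)$ |
| This work | sparse witnesses | $\tilde O(k\,n^{1+o(1)})$ |

## Appendix C. Proof of Proposition 3.1

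In the index problem, agent 1 holds $R$ bits and agent 2 must output the bit at a position known only to agent 2. Its randomized one-way complexity is $\Omega(R)$ (Kremer et al., 1999). Below, $\gamma=1/2$, and unassigned transition probability goes to a private absorbing state with zero reward.

**(1)** Use shared states $s_0,s_1,t_1,\dots,t_d$. The Gilbert–Varshamov bound gives a family $\mathcal C$ of $2^{\Omega(d)}$ subsets of the $t_i$, each of size $\lfloor d/2\rfloor$, any two sharing at most three quarters of their elements.

Agent 1 holds a subfamily $\mathcal C'$. Its rows are $(s_1,0,0)$ and $(s_1,0,\gamma\,\mathrm{Unif}(C))$ for $C\in\mathcal C'$. Agent 2 holds $C_0\in\mathcal C$. Its rows are $(t_i,\mathbf 1[t_i\in C_0],0)$, $(s_0,0,\gamma e_{s_1})$ and $(s_0,7/32,0)$.

Moving from $s_0$ to $s_1$ has optimal value $1/4$ if $C_0\in\mathcal C'$, and at most $3/16$ otherwise. Both cases differ from $7/32$ by more than $\varepsilon$. So agent 2's choice at $s_0$ solves the index problem with $R=|\mathcal C|$.

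**(2)** Use states $s_0,u_1,\dots,u_d,t_1,\dots,t_d$. Agent 1 holds bits $x_{ij}$ and the rows $(u_i,0,\frac\gamma d\sum_jx_{ij}e_{t_j})$. Agent 2 holds a position $(i,j)$ and the rows $(t_{j'},\mathbf 1[j'=j],0)$, $(s_0,0,\gamma e_{u_i})$ and $(s_0,1/(8d),0)$. The two choices at $s_0$ have values $x_{ij}/(4d)$ and $1/(8d)$, so the choice reveals $x_{ij}$. ∎

## Appendix D. Proof of Theorem 3.2

### D.1 Setup

**Parameters.** Put $D=nB$ and $\ell=\lceil\log_2D\rceil$. By increasing $B$ by an absolute constant, we may assume that $D$ is large enough for all the inequalities below. Define
$$
\theta=\sqrt{(\ln\ell)/\ell},\qquad q=\frac1{1-\theta}\in(1,2),\qquad M=D^6,\qquad \Gamma=\ell^3,
$$
$$
\lambda=M^{-2\theta}\ell^{-8},\qquad \beta=\frac{\lambda}{4\ell^5},\qquad K=\lceil\ell^{12/\theta}\rceil .
$$
Both $K$ and $1/\beta$ are $\exp(O(\sqrt{\ell\log\ell}))$.

**Finitely many instances.** All values lie in $[0,H^2]$. Each agent rounds the entries of its rows down to multiples of $2^{-b}$, with $b=O(B)$ chosen so that $H(1+nH^2)2^{-b}\le\varepsilon/4$. This changes the value of any selection of rows by at most $\varepsilon/4$. It now suffices to be $\varepsilon/2$-optimal. After each agent discards duplicate rows, the instances form a finite set $\Omega$.

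**Cuts.** Adjoin a point $\dagger$ to $S$ and set $e_\dagger=0$. A *cut vector* is
$$
g=e_s-\sum_xp(x)e_x\in\mathbb R^n,
$$
where $s\in S\cup\{\dagger\}$ and $p$ is a probability vector on $S\cup\{\dagger\}$. Each row gives one by placing its missing mass on $\dagger$. Taking $s=\dagger$ and $p$ uniform on $S$ gives $g_{\rm obj}=-\mathbf 1/n$. Let $\mathcal G$ consist of $g_{\rm obj}$ and the cut vectors of all possible rounded rows. It is finite and does not contain zero.

**Targets.** Put $\varepsilon'=\varepsilon/(10nH)$ and $\eta=\varepsilon'/H$. The *cube* of an instance is
$$
V^*+2\varepsilon'\mathbf 1+[-\eta,\eta]^n\ \subseteq\ [0,2H^2]^n.
$$
Call $V$ *good* if it is feasible and its average exceeds that of $V^*$ by at most $3\varepsilon'$.

Suppose $V$ violates a row with cut vector $g$, or $V$ is feasible but not good and $g=g_{\rm obj}$. Then
$$
g\cdot x\ge g\cdot V\quad\text{for every $x$ in the cube.}\tag{1}
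$$
In the first case, $g\cdot x\ge r+2\varepsilon'(1-\gamma)-2\eta=r>g\cdot V$. In the second, the average of $x$ exceeds that of $V^*$ by at most $3\varepsilon'$.

A distribution on $\Omega$ induces a law on $\mathbb R^n$: draw an instance, then a uniform point of its cube. We call it a *belief* and use one symbol for both. Its density is at most $(2\eta)^{-n}$.

### D.2 Cuts Are Averages of Sparse Vectors

For a probability vector $p$ and a space $U$ of functions, write
$$
d_p(f,U)=\min_{u\in U}\sum_xp(x)|f(x)-u(x)|.
$$
This is a seminorm in $f$.

**Lemma D.1.** Let $v_1,\dots,v_L$ be real functions on a set $X$ with $|X|\le2^\ell$. There is a function $\psi$ on $X$ with the following property. For each $s\in X$, all but at most $\ell$ indices $i$ satisfy, for every probability vector $p$,
$$
d_p\big(v_i,\operatorname{span}(1,v_1,\dots,v_{i-1})\big)\le2\Big[\psi(s)-p\cdot\psi+\sum_{j=1}^L\big(p\cdot v_j-v_j(s)\big)_+\Big].
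$$

*Proof.* Write $v=(v_1,\dots,v_L)$. Couple a uniform $s\in X$ with a uniform $w\in\{0,1\}^L$ so as to minimize $\mathbb E[w\cdot v(s)]$. Let $C_s$ be the set of $w$ paired with $s$ with positive probability. Then $|C_s|\ge2^{L-\ell}$. Linear programming duality gives $\psi$ such that, for $w\in C_s$,
$$
G_w(x):=w\cdot(v(x)-v(s))+\psi(s)-\psi(x)\ge0\qquad(x\in X).
$$
Moreover, $p\cdot G_w$ is at most the bracket in the statement.

Call $i$ a pivot if two members of $C_s$ have their last difference in coordinate $i$. Restriction to the pivots is injective on $C_s$, so there are at least $L-\ell$ pivots. For a pivot $i$ and a corresponding pair $w,w'$, the function $G_w-G_{w'}$ equals $\pm v_i$ plus a member of $\operatorname{span}(1,v_1,\dots,v_{i-1})$. Its $L^1(p)$ norm is at most $p\cdot G_w+p\cdot G_{w'}$. ∎

**Lemma D.2.** Let $P$ be a Markov chain on fewer than $2^\ell$ points, with rows $P_s$ and a stationary measure $\nu$. Let $(h_y)_{y\in Y}$ be fewer than $2^\ell$ functions, and put
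$$
\Delta=\sum_y\sum_s\nu(s)\,(Ph_y-h_y)_+(s).
$$
There is a space $U$ containing the constants, with $\dim U\le20\ell^2+1$, such that
$$
\sum_s\nu(s)\sum_yd_{P_s}(h_y,U)\le80\ell^2\Delta.
$$

*Proof.* Assume $Y\ne\emptyset$ and put $L=20\ell$. For integers $0\le j\le\log_2|Y|$ and $1\le i\le L$, let $v_{j,i}$ be a random sum that includes each $h_y$ with probability $2^{-j-1}$. All choices are independent. Let $U$ be the span of these sums and the constants. Apply Lemma D.1 for each $j$ to obtain $\psi_j$.

Fix $s$ and $j$. Let $U_{i-1}=\operatorname{span}(1,v_{j,1},\dots,v_{j,i-1})$, and let $t_i$ be the $2^j$-th largest of the numbers $d_{P_s}(h_y,U_{i-1})$. We claim that, conditionally on the earlier sums,
$$
d_{P_s}(v_{j,i},U_{i-1})\ge t_i/2\tag{2}
$$
with probability at least $0.3$.

To see this, first sample indices at rate $2^{-j}$, then keep each on a fair coin toss. With probability at least $1-1/e$, the first stage includes one of the top $2^j$ indices $y$. Fix the other coins. The two possible sums differ by $h_y$, so one of them satisfies (2). This proves the claim.

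By Hoeffding's inequality, (2) holds for more than $\ell$ values of $i$, except with probability $e^{-2.5\ell}$. One of those values also satisfies Lemma D.1. Enlarging a space only reduces distances. Thus the $2^j$-th largest of the numbers $d_{P_s}(h_y,U)$ is at most
$$
4\Big[\psi_j(s)-P\psi_j(s)+\sum_i(Pv_{j,i}-v_{j,i})_+(s)\Big].
$$
By a union bound, this holds for all $s$ and $j$ with probability greater than $1/2$.

Multiply by $2^j\nu(s)$ and sum. Stationarity cancels the terms involving $\psi_j$, leaving
$$
\sum_s\nu(s)\sum_yd_{P_s}(h_y,U)\le\sum_j2^{j+2}\sum_{i,s}\nu(s)(Pv_{j,i}-v_{j,i})_+(s).
$$
The right side has expectation at most $2\ell L\Delta=40\ell^2\Delta$. By Markov's inequality it is at most $80\ell^2\Delta$ with probability at least $1/2$. Some outcome satisfies both requirements. ∎

**Lemma D.3.** For every norm $N$ on $\mathbb R^n$ there is $\chi\in\mathbb R^n$ such that every $g\in\mathcal G$ has two properties:

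1. $g\cdot\chi+N(g)\ge0$.
2. $g$ is a convex combination of vectors $z$ that have at most $\ell^3$ nonzero coordinates and satisfy $N(z)\le\ell^5\,(g\cdot\chi+2N(g))$.

*Proof.* Put $d=20\ell^2+1$ and $\Lambda=80\ell^2(d+1)$. For a probability vector $p$ on $S\cup\{\dagger\}$, define
$$
W(p)=\min_{|J|\le d}\ \sum_xp(x)\,\operatorname{dist}_N\big(e_x,\operatorname{span}\{e_j:j\in J\}\big).
$$
The function $W$ is nonnegative and concave.

*Step 1: one chain.* Let $P$ be an irreducible chain on a subset of $S\cup\{\dagger\}$, with stationary measure $\nu$ and cut vectors $g_s=e_s-\sum_xP_s(x)e_x$. We show
$$
\sum_s\nu(s)W(P_s)\le\Lambda\sum_s\nu(s)N(g_s).\tag{3}
$$

Fix a root $o$. Let $G(x,y)$ be the expected number of visits to $y$ from $x$ before hitting $o$, with $G(o,\cdot)=0$. Then
$$
e_x=e_o+\sum_{y\ne o}G(x,y)\,g_y,
$$
because the two sides agree at $o$ and have the same image under $I-P$ elsewhere.

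For $y\ne o$ with $g_y\ne0$, put $h_y=N(g_y)G(\cdot,y)$. Away from $o$ we have $h_y-Ph_y=N(g_y)\mathbf 1_y$. Stationarity therefore gives
$$
\sum_s\nu(s)(Ph_y-h_y)_+(s)=\nu(y)N(g_y).
$$
Take $U$ from Lemma D.2.

Fix $s$, and let $u_y\in U$ attain $d_{P_s}(h_y,U)$. The vectors
$$
a(x)=e_o+\sum_yu_y(x)\,g_y/N(g_y)
$$
span a space of dimension at most $d$. The errors $\omega(x)=N(e_x-a(x))$ satisfy $P_s\cdot\omega\le\sum_yd_{P_s}(h_y,U)$.

For $\iota>0$, choose a basis of maximum volume among the vectors $a(x)/(\omega(x)+\iota)$, indexed by a set $J$. By Cramer's rule,
$$
a(x)=\sum_{j\in J}c_j\,a(j),\qquad |c_j|\le\frac{\omega(x)+\iota}{\omega(j)+\iota}.
$$
Hence $N(e_x-\sum_jc_je_j)\le(d+1)(\omega(x)+\iota)$. Letting $\iota\to0$ gives $W(P_s)\le(d+1)P_s\cdot\omega$. Lemma D.2 now yields (3).

*Step 2: all cuts at once.* We seek a function $\chi$ on $S\cup\{\dagger\}$ such that
$$
\chi(s)-p\cdot\chi\ge W(p)/\Lambda-N(g)\tag{4}
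$$
for each pair $(s,p)$ defining a member $g$ of $\mathcal G$. By Farkas' lemma, it suffices to check that every nonnegative combination of these inequalities whose left side vanishes identically has a nonpositive right side.

Given such a combination, let $\nu(s)$ be the total weight at $s$, and let $P_s$ be the weighted average of the vectors $p$ there. The vanishing condition says $\nu P=\nu$. Since $W$ is concave and $N$ is convex, the combined right side is at most
$$
\sum_s\nu(s)\big[W(P_s)/\Lambda-N(g_s)\big].
$$
This is nonpositive by (3), applied to each recurrent class. So $\chi$ exists. Normalize $\chi(\dagger)=0$. Then (4) reads $W(p)\le\Lambda(g\cdot\chi+N(g))$, which gives property 1.

*Step 3: the decomposition.* Let $J$ attain $W=W(p)$. Write $e_x=a_x+b_x$, where $a_x$ is a nearest point in $\operatorname{span}\{e_j:j\in J\}$. If $W=0$, take $z=g$. Otherwise draw $x$ with probability $p(x)N(b_x)/W$ and put
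$$
z=e_s-\sum_{x'}p(x')a_{x'}-W\,b_x/N(b_x).
$$
Then $\mathbb Ez=g$ and $N(z)\le N(g)+2W$. The vector $z$ has at most $d+2$ nonzero coordinates. For large $\ell$, this gives property 2. ∎

### D.3 Every Cut Has a Short Witness

Call a belief $\rho$ *trimmed* if $|u|\le M\,\mathbb E_\rho|u|$ on its support for every affine function $u$.

**Lemma D.4.** Every belief $\rho$ has a set $A$ of instances with $\rho(A)\ge1-O(D^{-3})$ such that $\rho(\cdot\mid A)$ is trimmed.

*Proof.* Let $Q(A)=\mathbb E_\rho[\mathbf 1_A\,(1,x)(1,x)^\top]$, so that
$$
\det Q(A)=\rho(A)^{n+1}\det\operatorname{Cov}(x\mid A).
$$
The covariance has eigenvalues in $[\eta^2/3,\,4nH^4]$. Hence $\ln\det Q(A)$ varies by $O(D)$ among sets with $\rho(A)\ge1/2$.

Choose such a set minimizing $\ln\det Q(A)-D^4\rho(A)$, and omit instances of probability zero. Comparison with $\Omega$ gives $\rho(A)\ge1-O(D^{-3})$.

Let an instance in $A$ have probability $w$, and let $Q_0$ be the second-moment matrix of $(1,x)$ on its cube. Put $t=\operatorname{tr}(Q(A)^{-1}Q_0)$, so that $wt\le n+1$. If $t>D^4$, removing this instance leaves mass at least $1/2$ and lowers $\ln\det Q$ by at least $wt>D^4w$. This contradicts minimality. Therefore $Q_0\preceq D^4Q(A)$.

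On a cube, the maximum of $u^2$ is at most $3n+1$ times its mean, by Cauchy–Schwarz. With suprema and expectations taken for $\rho(\cdot\mid A)$, we obtain
$$
\sup u^2\le(3n+1)D^4\,\mathbb Eu^2\le M\sup|u|\cdot\mathbb E|u|.\qquad∎
$$

Fix a trimmed belief $\rho$ with mean $m$. For a belief $\mu$, define
$$
N_\mu(h)=\big(\mathbb E_\mu|h\cdot(x-m)|^q\big)^{1/q},\qquad N=N_\rho.
$$
The uniform distribution within each cube gives $N(h)\ge\eta\|h\|_\infty/2$, so $N$ is a norm.

A nonzero vector $h$ is a *witness* for $\mu$ if one of the following holds:
$$
\begin{aligned}
\text{shift:}&\quad\mathbb E_\mu[h\cdot(x-m)]\ge\beta N(h),\\
\text{growth:}&\quad N_\mu(h)\ge\Gamma N(h),\\
\text{collapse:}&\quad N_\mu(h)\le N(h)/\Gamma.
\end{aligned}
$$
For a fixed vector and type, the condition is preserved under mixtures of beliefs $\mu$.

**Lemma D.5.** Take $\chi$ from Lemma D.3 for $N$, and put $V=m+\lambda\chi$. Let $g\in\mathcal G$. Let $\mu$ be a belief supported in the support of $\rho$, with $g\cdot x\ge g\cdot V$ almost surely. Then $\mu$ has a witness that can be written in $O(K\ell^3B)$ bits.

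*Proof.* By Lemma D.3, $g\cdot\chi+2N(g)\ge N(g)>0$. Rescale $g$ so that $g\cdot\chi+2N(g)=1$. Then $N(g)\le1$, and $g=\mathbb Ez$ for a random $\ell^3$-sparse vector with $N(z)\le\ell^5$. Under $\mu$,
$$
y:=g\cdot(x-m)\ \ge\ \lambda\,g\cdot\chi=\lambda(1-2N(g))\ \ge\ -\lambda.\tag{5}
$$
We first find a witness with $2\beta$ and $2\Gamma$ in place of $\beta$ and $\Gamma$.

If $\mathbb E_\mu y\ge\lambda/2$, some value of $z$ has $\mathbb E_\mu[z\cdot(x-m)]\ge\lambda/2\ge2\beta N(z)$. It is a shift witness. If some nonzero value of $z$ has $N_\mu(z)\ge2\Gamma N(z)$, it is a growth witness.

Suppose neither case holds. Then (5) gives $N(g)>1/4$ and $\mathbb E_\mu|y|\le3\lambda$. Since $\rho$ is trimmed, $|y|\le M$. Consequently
$$
N_\mu(g)\le M^\theta(3\lambda)^{1/q}\le M^\theta\sqrt{3\lambda}\le2\ell^{-4}.
$$

Let $\bar z$ be the average of $K$ independent copies of $z$. For independent random signs $\sigma_i$ and $q\le2$, we have $\mathbb E|\sum_i\sigma_it_i|^q\le\sum_i|t_i|^q$. Symmetrization therefore gives
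$$
\mathbb E\big[N(\bar z-g)+N_\mu(\bar z-g)\big]\le2K^{-\theta}\ell^5(1+2\Gamma)\le6\ell^{-4}.
$$
Some outcome has $N(\bar z)\ge1/5$ and $N_\mu(\bar z)\le8\ell^{-4}\le N(\bar z)/(2\Gamma)$. It is a collapse witness.

In each case the witness $h$ has at most $K\ell^3$ nonzero coordinates. Normalize $N(h)=1$, so that $\|h\|_\infty\le2/\eta$. Round its nonzero coordinates to $O(B)$ bits so that $h\cdot(x-m)$ changes by at most $\beta/4$ on $[0,2H^2]^n$. The spare factor of two absorbs this change. ∎

### D.4 Witnesses Cannot Occur Often

**Lemma D.6.** There is a concave function $\Phi$ on beliefs, with values in an interval of length $O(D(\ell+\beta^{-2}))$, that has the following property. If a trimmed belief is a finite mixture $\rho=\sum_c\pi_c\mu_c$ of beliefs, then
$$
\Phi(\rho)-\sum_c\pi_c\Phi(\mu_c)\ \ge\ \frac1{32}\sum_{c:\ \mu_c\text{ has a witness}}\pi_c.
$$

*Proof.* For a family $\mathcal F$ of nonnegative functions with integral at most one, put
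$$
L_{\mathcal F}(\mu)=\inf_{f\in\mathcal F}\mathbb E_\mu[-\ln f].
$$
This is an infimum of linear functions of $\mu$, so it is concave. We use two kinds of family.

- $\mathcal F_0$ consists of all log-concave probability densities.
- For each power of two $\alpha\in[M^{-3},1]$, the family $\mathcal F_\alpha$ consists of the functions
$$
f(x)=\kappa(Z(x))^{1/\alpha}\;\varphi_\Sigma\big(x-c(Z(x))\big).
$$
Here $Z$ is a measurable map with finitely many values, $\kappa$ is a probability vector on those values, and $c$ assigns each value a center. The function $\varphi_\Sigma$ is a centered Gaussian density with covariance $\Sigma$.

Write $L_0$ and $L_\alpha$ for the resulting functions, and let $\Psi=\sum_{\alpha>0}L_\alpha$. Jensen's inequality and the density bound show that $L_0$ and each $L_\alpha$ are at least $n\ln(2\eta)$. A single Gaussian shows that they are at most $n\ln(O(H^2))$. So $L_0$ varies by $O(D)$ and $\Psi$ varies by $O(D\ell)$.

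*Shifts.* Choose $f\in\mathcal F_0$ within $\iota\le1$ of optimal for $\rho$. For convex $w$, the normalization of $fe^{-w}$ is again log-concave. Hence
$$
\mathbb E_\rho w+\ln\mathbb E_fe^{-w}\ge-\iota.\tag{6}
$$
Let $h$ be a shift witness for $\mu_c$, and put $u=h\cdot(x-m)/N(h)$. Then $\mathbb E_\rho u=0$ and $\mathbb E_\rho|u|\le1$.

Taking $w=|u|$ in (6) gives $\Pr_f[|u|\le3]\ge e^{-2}-e^{-3}$. Under $f$, the variable $u$ has a log-concave density. Such a density, with standard deviation $\sigma$, is at most $1/\sigma$ and has exponential tails at scale $\sigma$ (Lovász and Vempala, 2007). Thus $\sigma=O(1)$, and there are absolute constants $C,t_0>0$ with
$$
\ln\mathbb E_fe^{tu}+\ln\mathbb E_fe^{-tu}\le Ct^2\qquad(0\le t\le t_0).
$$
Taking $w=tu$ in (6) now gives $\ln\mathbb E_fe^{tu}\le Ct^2+\iota$. Using the normalization of $fe^{tu}$ for $\mu_c$, we get
$$
L_0(\mu_c)\le\mathbb E_{\mu_c}[-\ln f]-t\beta+Ct^2+\iota.
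$$
Set $t=\beta/(2C)$, use $f$ itself for the other components, and let $\iota\to0$. The average of $L_0$ falls by at least $\beta^2/(4C)$ times the total weight of the shift components.

*Collapses.* We prove a slightly more general claim. Let $\rho=\sum_c\pi_c\mu_c$ be any mixture of beliefs. Call a component $\mu$ *thin* if some affine $u_0$ satisfies
$$
\|u_0\|_{L^q(\rho)}=1,\qquad |u_0|\le M\text{ on the support of }\rho,\qquad\|u_0\|_{L^q(\mu)}\le4/\Gamma.
$$
The claim is that
$$
\Psi(\rho)-\sum_c\pi_c\Psi(\mu_c)\ge\frac14\sum_{c\text{ thin}}\pi_c.\tag{7}
$$

For each $\alpha$, choose $f_\alpha\in\mathcal F_\alpha$ arbitrarily close to optimal for $\rho$. Given $Z$ and the centers, we may take $\kappa$ to be the law of $Z$ under $\rho$, and $\Sigma$ to be the second moment of $x-c(Z)$ under $\rho$. It suffices to show that each thin $\mu$ has an $\alpha$ with
$$
L_\alpha(\mu)\le\mathbb E_\mu[-\ln f_\alpha]-1/4.
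$$

Values $|u_0|<1/2$ contribute at most $1/2$ to $\mathbb E_\rho|u_0|^q$. The other values lie in at most $7\ell$ dyadic ranges. So some $A\in[1/2,M]$ satisfies $\rho(|u_0|\ge A)\ge1/(56\ell A^q)$. Let $\alpha$ be the largest power of two not exceeding this bound. It lies in $[M^{-3},1]$. With $u=u_0/A$,
$$
\rho(|u|\ge1)\ge\alpha,\qquad\mathbb E_\mu\min(u^2,1)\le\mathbb E_\mu|u|^q=O(\alpha/\ell^2).\tag{8}
$$
Using the partition and centers of $f_\alpha$, define
$$
v=\mathbb E_\rho\big(u(x)-u(c(Z))\big)^2,\qquad v_\mu=\mathbb E_\mu\big(u(x)-u(c(Z))\big)^2.
$$

**Case 1: $\max(v,v_\mu)\le\alpha/100$.** The event $E=\{|u(c(Z))|\ge1/2\}$ depends only on $Z$. By (8) and Chebyshev's inequality,
$$
\rho(E)\ge\alpha-4v\ge0.96\alpha,\qquad\mu(E)\le\mu(|u|\ge1/4)+16v_\mu\le0.2\alpha.
$$
Replace $\kappa$ by the law of $Z$ under $\mu$. Relative entropy dominates the squared Hellinger distance, so the saving is
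$$
\frac{\mathrm{KL}(\mu_Z\|\rho_Z)}\alpha\ge\frac{\big(\sqrt{\rho(E)}-\sqrt{\mu(E)}\big)^2}\alpha\ge\frac14.
$$

**Case 2: $\max(v,v_\mu)>\alpha/100$.** Let $j(x)$ be the integer nearest to $u(x)$. It takes $O(M)$ values on the support, and we clip it elsewhere. By (8),
$$
\mu(j\ne0)=O(\alpha/\ell^2),\qquad\mathbb E_\mu(u-j)^2=O(\alpha/\ell^2).
$$
Since $\ln(M/\alpha)=O(\ell)$, the entropy of $j$ under $\mu$ is $O(\alpha/\ell)$. Refine $Z$ to $(Z,j)$, with weights $\kappa(Z)\mu(j)$. This adds $O(1/\ell)$ to the cost.

Let $a=\nabla u$ and $b=\Sigma a/v$. Note that $v=a^\top\Sigma a$ and $a\cdot b=1$. Under $\varphi_\Sigma$, a residual $e$ splits into the independent parts $a\cdot e$ and $e-(a\cdot e)b$.

Move each center to $c(Z)+\big(j-u(c(Z))\big)b$, and replace $\Sigma$ by $\Sigma+(v'-v)bb^\top$ with $v'=\alpha/\ell$. The second part of the residual and its cost are unchanged. Up to a common constant, the old expected cost of the first part was
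$$
\frac{v_\mu}{2v}+\frac12\ln v\ \ge\ \frac12\ln\max(v,v_\mu)\ \ge\ \frac12\ln\frac\alpha{100}.
$$
Its new expected cost is
$$
\frac{\mathbb E_\mu(u-j)^2}{2v'}+\frac12\ln v'=O(1/\ell)+\frac12\ln\frac\alpha\ell.
$$
The net saving is at least $\frac12\ln(\ell/100)-O(1/\ell)\ge1/4$.

This proves (7). When $\rho$ is trimmed, every component with a collapse witness is thin.

*Growth.* Draw two indices $c,c'$ independently from $\pi$, and let $\bar\mu=(\mu_c+\mu_{c'})/2$. Suppose $\mu_c$ has a growth witness $h$, normalized by $N(h)=1$. Then $N_{\bar\mu}(h)\ge\Gamma/2$.

Since $\mathbb E_{c'}N_{\mu_{c'}}(h)^q=1$, we have $N_{\mu_{c'}}(h)\le2$ with probability at least $1/2$. In that event $\mu_{c'}$ is a thin component of $\bar\mu$, with weight $1/2$. Apply (7) to $\bar\mu$ and use $\Psi(\rho)\ge\mathbb E\Psi(\bar\mu)$. The average of $\Psi$ falls by at least $1/16$ times the total weight of the growth components.

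Averaging the bounds for collapse and growth, we see that $\Phi=\Psi+4C\beta^{-2}L_0$ has the required properties. ∎

### D.5 The Protocol

Fix a prior on $\Omega$, and fix rules for all arbitrary choices. We define a deterministic protocol with $T=\lceil C'D(\ell+\beta^{-2})\rceil\le D^2$ rounds, for a large absolute constant $C'$. Initially every instance is called *active*. A round proceeds as follows.

1. Condition the prior on the transcript and on being active. Apply Lemma D.4, and declare the discarded instances inactive. Call the resulting trimmed belief $\rho$.
2. Compute $V=m+\lambda\chi$ as in Lemma D.5. Declare inactive all instances for which $V$ is good.
3. Each agent broadcasts whether it has a row violated by $V$. The first such agent is the speaker, and $g$ is the cut vector of its first violated row. If there is none, record $V$ as feasible, let agent 1 speak, and take $g=g_{\rm obj}$.
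4. The speaker conditions the prior on the transcript, on being active, and on the value of $g$, obtaining a belief $\mu$. By (1), Lemma D.5 applies. The speaker broadcasts the resulting witness and its type.

The agents need not know whether the actual instance is active. They only compute conditional distributions under the known prior. If a conditioning event has probability zero, they use a default query or message.

**Progress.** Consider an observer who sees the transcript and also learns when the instance becomes inactive. Freeze the observer's belief at that moment. By concavity, step 1 does not increase the expected value of $\Phi$.

Steps 2–4 split $\rho$ into a possible inactive component and one active component for each set of messages. Each active component is a mixture of beliefs with the same witness and type, so it has that witness too. By Lemma D.6, the expected value of $\Phi$ falls in round $t$ by at least
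$$
\tfrac1{32}\Pr[\text{active after round }t].
$$
Summing over rounds and using the range of $\Phi$, we find that the probability of remaining active after round $T$ is at most $1/10$, if $C'$ is large enough. The probability of ever being discarded in step 1 is $O(TD^{-3})\le1/10$. Hence some query is good with probability at least $4/5$.

**Certification.** If no query was feasible, report failure. Otherwise let $V$ be the feasible query with the smallest average. Each agent broadcasts $n$ bits, indicating the states $s$ at which it has a row with
$$
r+p\cdot V\ge V(s)-3n\varepsilon'.\tag{9}
$$
If some state has no such row, report failure. Otherwise the first eligible agent selects such a row at each state.

The selected policy has value at least $V-3n\varepsilon'H\mathbf 1\ge V^*-0.3\varepsilon\mathbf 1$. So any output is correct, on every instance.

If some query was good, then $V$ is good, and $0\le V-V^*\le3n\varepsilon'$ coordinatewise. An optimal row at $s$ then satisfies $r+p\cdot V\ge V^*(s)$, which implies (9). In this case the protocol does not fail.

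**Cost and minimax.** The number of bits is at most
$$
T\big(k+O(K\ell^3B)\big)+kn=(k+B)\,D\,\exp\big(O(\sqrt{\ell\log\ell})\big).
$$
For every prior, we have a deterministic protocol of this cost that never errs and fails with probability at most $1/4$. Since $\Omega$ is finite, such protocols have only finitely many failure patterns. The minimax theorem gives a distribution over them that fails with probability at most $1/4$ on every instance. The agents draw a protocol from it using their shared randomness. ∎

## Appendix E. Proofs of Corollary 3.3 and Proposition 3.4

*Corollary 3.3.* Form the product of the environment with the automaton. It satisfies Assumption 2.1 with $nQ$ shared states. Make acceptance absorbing, and give reward one on the step at which it first occurs. The discounted value of a policy is then its probability of achieving the goal before the episode ends. Apply Theorem 3.2. ∎

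*Proposition 3.4.* Let $d=\lfloor n/2\rfloor$ and $\gamma=1/2$. Agent 1 holds a uniform $x\in\{0,1\}^d$ and the rows $(t_i,x_i,0)$. Agent 2 holds the rows $(u_i,0,\gamma e_{t_i})$ and $(u_i,1/4,0)$. The two choices at $u_i$ have values $x_i/2$ and $1/4$. Hence agent 2's part of any $1/5$-optimal joint policy determines $x$. By Fano's inequality, the transcript has $\Omega(d)$ bits. ∎
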